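# Weak Constraints for Almost All Data under Full-Rank Observations: An Exact Condition and the Sets That Force Non-Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolova showed that local minimizers satisfy affine constraints exactly, for an open set of data, when the cost-function is sharp across these constraints and suitably regular. We turn this sufficient condition into a characterization that holds for almost all data. The cost-function is the sum of a $\mathcal C^2$ data-fidelity term with full-rank mixed derivative and an arbitrary lower semi-continuous regularization term. The constraints are differences of convex (d.c.) functions. For almost every datum, a point is a local minimizer if, and only if, the cost grows at least linearly with the violation of the constraints active there and at least quadratically with the distance. These constraints then remain active on a set of data of density one, and on a neighborhood under a regularity condition. For least squares with an injective operator and Gaussian noise, we bound the probability of a small growth rate at the global minimizer, independently of the regularization term. Finally, we show that, in this class of cost-functions, a closed set forces non-smoothness in $m$ directions exactly when countably many d.c. surfaces of codimension $m$ cover it. In particular, a $\mathcal C^1$ cost-function can keep its minimizers, for all data in a ball, on a plane curve that is $\mathcal C^{1,\alpha}$ for every $\alpha<1$. With a full-rank data term, this is impossible for a $\mathcal C^{1,1}$ curve.

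**Keywords:** weak constraints, non-smooth analysis, regularization, d.c. functions, perturbation analysis, stair-casing

## 1. Introduction

We study estimates of an unknown $x\in\mathbb R^p$ that are obtained from data $y\in\mathbb R^q$ as local minimizers of a cost-function $f(\cdot,y)$. Given maps $g_i:\mathbb R^p\to\mathbb R^s$ and vectors $\theta_i\in\mathbb R^s$, $i=1,\dots,r$, we put, for $L\subset\{1,\dots,r\}$,

$$\ell(x):=\{i: g_i(x)=\theta_i\},\qquad h_L(x):=\sum_{i\in L}\|g_i(x)-\theta_i\|_1,\qquad \mathcal K_L:=\{x:h_L(x)=0\}.\tag{1}$$

Following Nikolova [18], the equations $g_i(x)=\theta_i$ are called *weak constraints* when they are not imposed, yet the minimizers satisfy some of them exactly. The constant regions produced by total-variation regularization are the standard example.

*Definition 1.* A map $\mathcal X:N\to\mathbb R^p$, with $N\subset\mathbb R^q$, is a *local minimizer function* if $\mathcal X(y)$ is a local minimizer of $f(\cdot,y)$ for each $y\in N$. Minimizers are always required to have finite cost.

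The main theorem of [18] deals with affine $g_i$ and a pair $(\hat x,\tilde y)$, with $L=\ell(\hat x)$. Its Assumptions 1 and 2 ask that the one-sided semi-derivatives of $f$ normal to $\mathcal K_L$ be lower semi-continuous and uniformly defined. It also requires that

- (a) these semi-derivatives are positive at $(\hat x,\tilde y)$;
- (b) the restriction $f|_{\mathcal K_L}$ has a local minimizer function near $\tilde y$ that is continuous at $\tilde y$ and takes the value $\hat x$ there.

The conclusion is that a local minimizer function of $f$ stays in $\mathcal K_L$ on a neighborhood of $\tilde y$. A second theorem shows that, under a rank condition, twice differentiable cost-functions almost never behave in this way. The cost-functions between these two classes are not treated, and non-affine constraints are left as a problem [18, Section 4.3.3]. *Our purpose is to decide when the sharpness in (a) is necessary, and for which constraints.*

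We consider

$$f(x,y)=\psi(x,y)+\Phi(x)\tag{2}$$

under the following hypotheses.

- **H1.** $\Phi:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is lower semi-continuous and not identically $+\infty$.
- **H2.** On an open set $\Omega\subset\mathbb R^p\times\mathbb R^q$, the function $\psi$ is $\mathcal C^2$ and $\operatorname{rank}D_{12}\psi=p$.
- **H3.** Every component of every $g_i$ is a difference of two convex functions on $\mathbb R^p$.

Hypothesis H2 covers the least-squares and tomography terms of [18] when the observation operator is injective.

We prove three theorems. Theorem 1 states that, under H1–H3 and for almost every datum, local minimality, sharpness across the active constraints, and persistence of these constraints with density one are equivalent. Theorem 2 quantifies the sharpness for injective least squares with Gaussian noise, by a bound that does not involve $\Phi$. Theorem 3 determines all closed sets that force non-smoothness under H1 and H2, and thereby shows that H3 is the right class of constraints.

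Unlike the theorem of [18], Theorem 1 needs a rank condition and excludes a negligible set of data. Neither restriction can be removed from an equivalence of this kind (Section 3.3).

The closest earlier work is the theory of identifiable and partly smooth manifolds [14, 21]. Drusvyatskiy and Lewis [7] characterize identifiability of a $\mathcal C^2$ manifold along which the cost is $\mathcal C^2$. Lewis and Tian [15] deduce linear growth from identifiability for general lower semi-continuous functions. Identifiability is a hypothesis on all nearby approximate critical points, and it can fail for a set that the minimizers reach with positive probability (Example 1). Identifiable manifolds exist for almost all linear perturbations of a semi-algebraic function [3, 5]. Stability for almost all data is also known for piecewise smooth regularization [8], and for convex, definable, partly smooth regularization with an arbitrary operator [20]. For almost all linear perturbations of a convex or lower-$\mathcal C^2$ function, zero lies in the relative interior of the subdifferential at each minimizer [6]. That result gives sharpness in the directions spanned by the subdifferential, but does not relate those directions to a given constraint. Here $\Phi$ needs no convexity, definability or partial smoothness, and $\mathcal K_L$ need not be a manifold.

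Zajíček [22] proved that the points where a convex function is non-smooth in $m$ directions lie on countably many d.c. surfaces of codimension $m$. The same surfaces govern the splitting of mass in optimal transport [1, 10]. Theorem 3 asks a different question: on which sets *must* a cost-function be non-smooth if its minimizers are to lie there? To our knowledge, Theorems 1–3 are new.

### Organization of the Paper

Section 2 contains the definitions and the classical results we use. Section 3 gives the characterization and its quantitative form. Section 4 describes the sets that force non-smoothness. Two illustrations follow in Section 5, and Section 6 concludes. The proofs are collected in the Appendix.

### Notations

The Euclidean norm is $\|\cdot\|$, the unit sphere is $S$, and $B(x,\eta)$ is an open ball. The indices in $\nabla_1$, $\nabla_2$, $D_1^2$, $D_{12}$ refer to the variables $x$ and $y$. We write $\operatorname{dom}\Phi=\{\Phi<+\infty\}$, and $\partial F$ for the subdifferential of a convex function $F$. "Negligible" means of Lebesgue measure zero. A measurable set $V$ has *density one* at $y$ if the fraction of $B(y,\eta)$ that it occupies tends to $1$ as $\eta\searrow0$.

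## 2. Semi-Derivatives and D.C. Surfaces

*Definition 2.* If $f(x,y)$ is finite, put

$$\delta_1f(x,y)(u):=\liminf_{t\searrow0}\frac{f(x+tu,y)-f(x,y)}{t}\in[-\infty,+\infty].$$

We say that $f(\cdot,y)$ is *sharp at $x$ along* a subspace $U$ if $\delta_1f(x,y)(u)>0$ for all $u\in U\cap S$. It is *sharp in $m$ directions* if this holds for some $U$ of dimension $m$.

Thus (a) is sharpness along the normal space of $\mathcal K_L$. The next notion is needed only for conclusions on full neighborhoods.

*Definition 3.* Let $L=\ell(\hat x)$. The function $f$ is *regular at $(\hat x,\tilde y)$ along* a subspace $U$ if the following hold.

1. There is a continuous map $\pi$ from a neighborhood of $\hat x$ into $\mathcal K_L$ that fixes the points of $\mathcal K_L$ and satisfies $x-\pi(x)\in U$. Moreover, for some $c>0$, we have $h_L(\hat x+u)\ge c\|u\|$ for all small $u\in U$.
2. The restriction $f|_{\mathcal K_L}$ is finite near $(\hat x,\tilde y)$. For every $u\in U\cap S$,
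$$\liminf\frac{f(x+tu',y)-f(x,y)}{t}\ \ge\ \delta_1f(\hat x,\tilde y)(u),$$
where $(x,y,u',t)\to(\hat x,\tilde y,u,0)$ with $x\in\mathcal K_L$, $u'\in U\cap S$ and $t>0$.

For affine constraints, item 1 holds with $U$ the normal space and $\pi$ the orthogonal projection. Item 2 then follows from Assumptions 1 and 2 of [18].

*Definition 4.* A map is *d.c.* if each of its components is a difference of two finite convex functions. For $1\le m\le p$, a *d.c. surface of codimension $m$* is a set $\{v+\gamma(v):v\in U^\perp\}$, where $U\subset\mathbb R^p$ is a subspace of dimension $m$ and $\gamma:U^\perp\to U$ is d.c. A set is *$m$-thin* if countably many such surfaces cover it.

Sums, maxima and absolute values of d.c. functions are d.c., and so are $\mathcal C^2$ functions and functions with a Lipschitz gradient [11]. Hence $h_L$ is d.c. under H3, and $\mathcal C^{1,1}$ submanifolds of codimension at least $m$ are $m$-thin.

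We use the following classical results.

- **Alexandrov's theorem** [9]. A finite convex function on an open convex set has a second-order Taylor expansion at almost every point.
- **Lebesgue's density theorem** [9]. A measurable set has density one at almost all of its points.
- **Zajíček's theorem** [22]. If $F:\mathbb R^p\to\mathbb R$ is convex, then $\{x:\dim\partial F(x)\ge m\}$ is $m$-thin.
- **The KKM lemma** [13]. Associate a closed subset of a simplex with each of its vertices. If every face is covered by the sets associated with its vertices, then all the sets have a common point.

## 3. Minimizers Satisfying D.C. Weak Constraints

### 3.1. General Regularization Terms

The following theorem is our main result.

**Theorem 1.** *Let $f$ be of the form (2) and assume H1–H3. There is a negligible set $Z\subset\mathbb R^q$ with the following property. Let $(\hat x,\tilde y)\in\Omega$ with $\tilde y\notin Z$ and $\hat x\in\operatorname{dom}\Phi$, and put $L=\ell(\hat x)$. Then the statements below are equivalent.*

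*(i) The point $\hat x$ is a local minimizer of $f|_{\mathcal K_L}(\cdot,\tilde y)$, and for some $M\ge0$ we have $f(x,\tilde y)\ge f(\hat x,\tilde y)-M\|x-\hat x\|^2$ for all $x$ near $\hat x$.*

*(ii) The point $\hat x$ is a local minimizer of $f(\cdot,\tilde y)$.*

*(iii) There is $\kappa>0$ such that, for all $x$ near $\hat x$,*

$$f(x,\tilde y)\ \ge\ f(\hat x,\tilde y)+\kappa\,h_L(x)+\kappa\|x-\hat x\|^2.\tag{3}$$

*(iv) On a neighborhood $N$ of $\tilde y$ there is a local minimizer function $\mathcal X$, with $\mathcal X(\tilde y)=\hat x$ and $\|\mathcal X(y)-\hat x\|=O(\|y-\tilde y\|)$, such that*

$$V_L:=\{y\in N:\ell(\mathcal X(y))=L\}$$

*has density one at $\tilde y$.*

*If these statements hold and $f$ is regular at $(\hat x,\tilde y)$ along some subspace, then $\mathcal X$ can be chosen so that $V_L$ is a neighborhood of $\tilde y$.*

The last assertion uses the next proposition, which holds at every point and needs neither (2) nor H1–H3. Its proof is Nikolova's compactness argument.

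**Proposition 1.** *Let $f:\mathbb R^p\times\mathbb R^q\to\mathbb R\cup\{+\infty\}$ be regular at $(\hat x,\tilde y)$ along $U$, and let $f(\cdot,\tilde y)$ be sharp at $\hat x$ along $U$. Then there is $\kappa>0$ such that, on an open neighborhood of $(\hat x,\tilde y)$,*

$$f(x,y)\ge f(\pi(x),y)+\kappa\|x-\pi(x)\|.\tag{4}$$

*For $(x,y)$ in this neighborhood, if $x$ is a (strict) local minimizer of $f|_{\mathcal K_L}(\cdot,y)$, then it is a (strict) local minimizer of $f(\cdot,y)$.*

Applied to the minimizer function in (b), Proposition 1 gives back the main theorem of [18].

### 3.2. Application to Regularized Least Squares

We now take

$$f(x,y)=\tfrac12\|Ax-y\|^2+\Phi(x).\tag{5}$$

If $A$ is injective, H2 holds everywhere. Under-determined problems can be treated by counting $A$ among the data.

**Corollary 1.** *Assume H1 and H3, and let $q\ge1$ be arbitrary. For almost every pair $(A,\tilde y)\in\mathbb R^{q\times p}\times\mathbb R^q$, statements (i)–(iii) are equivalent for (5) at every $\hat x\in\operatorname{dom}\Phi$ with $A\hat x\ne\tilde y$.*

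Next we estimate the growth rate. For the rest of this subsection we assume:

- **H4.** The matrix $A$ is injective. The function $\Phi$ satisfies H1, and $\Phi(x)\ge-c(1+\|x\|)$ for some $c$. The data are $y=\bar y+\sigma\xi$, where $\bar y$ is fixed, $\sigma>0$, and $\xi$ is a standard Gaussian vector.

Under H4, the function (5) almost surely has a unique global minimizer, which we denote by $\hat x_\Phi$. Put $A^\dagger=(A^TA)^{-1}A^T$. For a compact convex set $C\subset\mathbb R^p$ containing $0$, define

$$\mathrm w(C):=\mathbb E\max_{\zeta\in C}\langle\zeta,A^\dagger\xi\rangle.$$

A convex function $\omega:\mathbb R^p\to\mathbb R$ *has slopes in* such a set $C$ if $\partial\omega(x)\cap C\neq\emptyset$ for all $x\in\operatorname{dom}\Phi$.

**Proposition 2.** *Assume H4, and let $\omega$ be convex with slopes in $C$. For every Borel set $E\subset\mathbb R^p$,*

$$\big|\mathbb P(\hat x_\Phi\in E)-\mathbb P(\hat x_{\Phi+\omega}\in E)\big|\le \mathrm w(C)/\sigma.\tag{6}$$

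**Theorem 2.** *Assume H4. Let $h=\omega_1-\omega_2\ge0$, where $\omega_j$ is convex with slopes in $C_j$. Define the margin*

$$\kappa(y):=\sup\{\kappa\ge0:\ f(x,y)\ge f(\hat x_\Phi,y)+\kappa h(x)\ \text{ for all }x\in\mathbb R^p\}.$$

*Then, for every $\varepsilon>0$,*

$$\mathbb P\big(h(\hat x_\Phi)=0\ \text{ and }\ \kappa(y)<\varepsilon\big)\ \le\ \frac{\varepsilon}{\sigma}\big(\mathrm w(C_1)+\mathrm w(C_2)\big).\tag{7}$$

The right side of (7) cannot be multiplied by a universal factor smaller than one. Take $p=q=1$, $A=1$, $\bar y=0$, $h(x)=|x|$ and $\Phi=\varepsilon h$, with $C_1=[-1,1]$ and $C_2=\{0\}$. The left side is $\mathbb P(|y|\le\varepsilon)$, the right side is $\sqrt{2/\pi}\,\varepsilon/\sigma$, and their ratio tends to $1$ as $\varepsilon\searrow0$.

### 3.3. Commentary

**3.3.1. On the Hypotheses.** The set $Z$ is needed. For $f(x,y)=\frac12(x-y)^2+|x|$, the constraint $x=0$ and the datum $\tilde y=1$, statement (ii) holds at $\hat x=0$, while (iii) and (iv) fail.

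The rank condition is also needed. The minimizer of $(x_1-y)^2+x_2^2$ satisfies the constraint $x_2=0$ for every $y\in\mathbb R$, and (3) never holds.

Example 3 below shows that "d.c." cannot be replaced by "$\mathcal C^{1,\alpha}$ for all $\alpha<1$" in H3.

**3.3.2. On Density One.** Without regularity, the set $V_L$ may have empty interior, even when the cost-function is convex, the constraint is affine, and (a) and (b) hold.

*Example 1.* Let $E\subset\mathbb R$ be compact, nowhere dense and of positive measure, and let $d_E$ be the distance to $E$. On $\mathbb R^2$, consider the constraint $x_2=0$ and

$$f(x,y)=\tfrac12\|x-y\|^2+\Phi(x),\qquad \Phi(x)=\max\{0,\ |x_2|-\tfrac12d_E(x_1)^2\}.$$

The function $f(\cdot,y)$ is convex, because $x_1^2-d_E(x_1)^2=\max_{e\in E}(2ex_1-e^2)$. Since $\Phi$ vanishes on the line $x_2=0$, the only possible minimizer on this line is $(y_1,0)$.

If $y_1\notin E$, then $\Phi$ vanishes near $(y_1,0)$, and this point is a minimizer exactly when $y_2=0$. If $y_1\in E$, then $\Phi(y_1,x_2)=|x_2|$ and $d_E(x_1)\le|x_1-y_1|$, so it is a minimizer exactly when $|y_2|\le1$. The constraint is therefore met precisely for

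$$y\in(E\times[-1,1])\cup(\mathbb R\times\{0\}).$$

This set has positive measure and empty interior. Conditions (a) and (b) hold at every $\tilde y\in E\times(-1,1)$.

**3.3.3. Meaning of the Results.** Under H1 and H2, conditions (a) and (b) need not be checked. For almost every datum, Assumptions 1 and 2 alone give the conclusion of [18] at every local minimizer in $\Omega$. If these assumptions are dropped as well, the conclusion survives on a set of density one. Conversely, (3) shows that, for almost all data, a d.c. constraint is met only when the cost grows at least linearly with its violation.

## 4. Sets That Force Non-Smoothness

### 4.1. General Case

Every closed set is the zero set of a d.c. function, namely its squared distance function. For that function, however, (3) says nothing about first derivatives. The next theorem decides for which sets sharpness is unavoidable.

**Theorem 3.** *Let $\mathcal K\subset\mathbb R^p$ be closed and let $1\le m\le p$.*

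*(A) Suppose that $\mathcal K$ is $m$-thin, and let $f$ be of the form (2) with H1 and H2. Then, for almost every $y$, the function $f(\cdot,y)$ is sharp in $m$ directions at each local minimizer $\hat x\in\mathcal K$ with $(\hat x,y)\in\Omega$.*

*(B) Suppose that $\mathcal K$ is not $m$-thin, and let $R>0$. Then there is $\Phi:\mathbb R^p\to\mathbb R$, bounded below and equal to a convex function plus a $\mathcal C^\infty$ function, such that $f(x,y)=\frac12\|x-y\|^2+\Phi(x)$ has two properties:*

- *for every $y$ with $\|y\|\le R$, the global minimizers of $f(\cdot,y)$ exist and all belong to $\mathcal K$;*
- *there is no pair $(x,y)$ such that $f(\cdot,y)$ is sharp in $m$ directions at $x$.*

*If $m=1$, this function $\Phi$ is $\mathcal C^1$ on $\mathbb R^p$.*

Part (B) rests on two lemmas. Let $Y$ be the closed ball of radius $R$ centered at $0$. An *$\varepsilon$-disc* is a closed $m$-dimensional Euclidean disc of radius $\varepsilon$ contained in $Y$. For a finite nonempty set $P\subset\mathbb R^p$ and $a\in\mathbb R^P$, define on $Y$

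$$\Psi_{P,a}(y):=\max_{x\in P}\big(\langle x,y\rangle+a_x\big),\qquad W_x(a):=\{y\in Y:\Psi_{P,a}(y)=\langle x,y\rangle+a_x\}.$$

We call $W_x(a)$ the *cell* of $x$. The first lemma says that the cells can be made either all small or all large.

**Lemma 1.** *Let $\varepsilon>0$ and let $P$ be finite and nonempty. Either there is $a$ such that $\Psi_{P,a}$ is affine on no $\varepsilon$-disc, or there is $a$ such that every cell $W_x(a)$, $x\in P$, contains an $\varepsilon$-disc.*

**Lemma 2.** *If $Q\subset\mathbb R^p$ is not $m$-thin and $\varepsilon>0$, then there are a finite set $P\subset Q$ and $a\in\mathbb R^P$ such that $\Psi_{P,a}$ is affine on no $\varepsilon$-disc.*

### 4.2. Application to Differentiable Regularization

A differentiable function is not sharp along any line. Theorem 3 with $m=1$ therefore gives the following answer to the problem of non-affine constraints.

**Corollary 2.** *Let $\mathcal K\subset\mathbb R^p$ be closed, and consider $f(x,y)=\frac12\|x-y\|^2+\Phi(x)$. The following are equivalent.*

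1. *The set $\mathcal K$ is not $1$-thin.*
2. *For some $\mathcal C^1$ function $\Phi$, the global minimizers exist and lie in $\mathcal K$ for all data in a ball.*
3. *For some differentiable $\Phi$, the data that yield a local minimizer in $\mathcal K$ form a non-negligible set.*

*Example 2 (Singular matrices).* It is asked in [18] whether a smooth cost-function can produce singular matrix estimates for a non-negligible set of data. The set $\{\det x=0\}$ is the union of the manifolds of matrices of fixed deficient rank, so it is $1$-thin. By Theorem 3(A), the answer is negative under H2 for every differentiable $\Phi$.

*Example 3 (A curve that attracts a $\mathcal C^1$ cost-function).* Takagi's function $\tau(t)=\sum_{n\ge0}2^{-n}\operatorname{dist}(2^nt,\mathbb Z)$ is Hölder continuous of every order $\alpha<1$ and nowhere differentiable. Put $g(x)=x_2-\int_0^{x_1}\tau$ and $\mathcal K=\{x\in\mathbb R^2:g(x)=0\}$. This curve is $\mathcal C^{1,\alpha}$ for every $\alpha<1$, and it is not $1$-thin (see the Appendix). Hence some $\mathcal C^1$ regularization term yields $g(\hat x)=0$ for all data in a ball. No $\mathcal C^{1,1}$ curve has this property.

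### 4.3. Commentary

For a $\mathcal C^2$ function $\Phi$, the equation $y=\hat x+\nabla\Phi(\hat x)$ shows at once that the minimizers in Corollary 2 avoid any given negligible set for almost all data. For $\mathcal C^1$ functions, the closed sets that are always avoided are only the $1$-thin ones. Thus the principle that weak constraints require non-smoothness is a property of the constraint set, and the dimension of that set does not decide it.

## 5. Denoising of Images and Matrices

We illustrate Theorem 2 with $A=I$. If $\omega$ is a seminorm, it has slopes in $C=\partial\omega(0)$, and $\mathrm w(C)=\mathbb E\,\omega(\xi)$.

For an image, let $G_ix\in\mathbb R^2$ contain the horizontal and vertical differences at pixel $i$, and take $h(x)=\|G_ix\|$. Then $\mathbb E\|G_i\xi\|\le2$. The probability that pixel $i$ is flat with a margin below $\varepsilon$ is therefore at most $2\varepsilon/\sigma$. This holds for every image size, every original image and every $\Phi$ allowed by H4.

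For $n\times n$ matrices with singular values $s_1\ge\dots\ge s_n$, the constraint $\operatorname{rank}x\le k$ corresponds to

$$h(x)=\sum_{j>k}s_j(x)=\sum_{j\le n}s_j(x)-\sum_{j\le k}s_j(x).$$

Both sums on the right are seminorms bounded by $\sqrt n$ times the Frobenius norm. Hence the probability that the estimate has rank at most $k$ with a margin below $\varepsilon$ is at most $2n^{3/2}\varepsilon/\sigma$. The regularization term need not be convex, continuous, or a function of the singular values.

## 6. Conclusion

For full-rank $\mathcal C^2$ data terms and arbitrary lower semi-continuous regularization, we characterized, for almost all data, the local minimizers that satisfy d.c. weak constraints. For injective least squares with Gaussian noise, we bounded the probability of a small margin uniformly in the regularization term. We also showed that, under the same rank condition, the closed sets that force sharpness in $m$ directions are exactly the $m$-thin ones. A fixed non-injective operator is not covered by these results.

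## Appendix

**Proof of Theorem 1.** We use Proposition 1 and Theorem 2, whose proofs below do not depend on this one. The implications (iii)⇒(ii)⇒(i) and (iv)⇒(ii) are immediate. We construct $Z=Z_1\cup Z_2$, and then prove (i)⇒(iii)⇒(iv). Deducing quadratic growth from Alexandrov's theorem is a known device (see [3]). The Lipschitz parametrization in Step 2 is Minty's, used for a similar purpose in [6].

Throughout, $B\subset\mathbb R^p$ is a closed ball and $N\subset\mathbb R^q$ is an open ball, both with rational center and radius. We consider only pairs $(B,L)$ for which $B\cap\mathcal K_L$ meets $\operatorname{dom}\Phi$. Note that $\mathcal K_\emptyset=\mathbb R^p$.

*Step 1: the set $Z_1$.* When $B\times\overline N\subset\Omega$, put

$$\mu_{B,L}(y):=\min_{x\in B\cap\mathcal K_L}f(x,y),\qquad y\in N.$$

By H1, the minimum is finite and attained. Since $D_2^2\psi$ is bounded on $B\times\overline N$, the function $\mu_{B,L}$ becomes concave after subtracting a multiple of $\|y\|^2$.

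Let $Z_1$ be the union, over all $(B,N,L)$, of two sets: the points of $N$ where $\mu_{B,L}$ has no second-order expansion, and the points of $\{y\in N:\mu_{B,L}(y)=\mu_{B,\emptyset}(y)\}$ where this set does not have density one. By the theorems of Alexandrov and Lebesgue, $Z_1$ is negligible.

*Step 2: the set $Z_2$.* For an integer $\lambda\ge1$, put $\Phi_\lambda=\Phi+\frac\lambda2\|\cdot\|^2$. For fixed $B$ and $\lambda$, define the finite convex functions

$$\Psi_L(z):=\max_{x\in B\cap\mathcal K_L}\big(\langle z,x\rangle-\Phi_\lambda(x)\big),\qquad z\in\mathbb R^p.$$

We claim that there is a negligible set $T=T_{B,L,\lambda}\subset\mathbb R^p$ such that, if $z\notin T$ and $\Psi_L(z)=\Psi_\emptyset(z)$, then

$$\Psi_\emptyset(z+v)=\Psi_L(z+v)+o(\|v\|^2)\quad\text{as }v\to0,\tag{8}$$

and, for some $\kappa_0>0$,

$$\Phi_\lambda(x)-\langle z,x\rangle\ge-\Psi_\emptyset(z)+\kappa_0h_L(x)\quad\text{for all }x\in B.\tag{9}$$

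For (8), take a point $z$ where both functions have second-order expansions and where $\{\Psi_L=\Psi_\emptyset\}$ has density one. Every unit vector is a limit of vectors $v_n/\|v_n\|$ with $v_n\to0$ and $z+v_n$ in this set. Hence the linear part of the expansion of $\Psi_\emptyset-\Psi_L$ vanishes, and then so does its quadratic part.

For (9), apply Theorem 2 with $A=I$, $h=h_L$, and the regularization term equal to $\Phi_\lambda-\frac12\|\cdot\|^2$ on $B$ and to $+\infty$ elsewhere. Its domain is bounded, so the two convex parts of $h_L$ have slopes in a ball. For almost every $z$ with $\Psi_L(z)=\Psi_\emptyset(z)$, the minimizer is unique and lies in $\mathcal K_L$. Letting $\varepsilon\searrow0$ in (7) shows that the margin is positive for almost every such $z$. This proves the claim.

Let $\Gamma=\Gamma_{B,\lambda}$ be the set of pairs $(x,z)$ such that $x\in B\cap\operatorname{dom}\Phi$ and

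$$\Phi_\lambda(x')\ge\Phi_\lambda(x)+\langle z,x'-x\rangle+\tfrac12\|x'-x\|^2\quad\text{for all }x'\in B.$$

Adding these inequalities for two pairs $(x,z)$ and $(x',z')$ of $\Gamma$ gives $\|x-x'\|^2\le\langle z-z',x-x'\rangle$. So, on $\Gamma$, the point $x$ is a $1$-Lipschitz function of $z$.

Put $z_\lambda(x,y)=\lambda x-\nabla_1\psi(x,y)$. Let $Z_2$ be the union, over all $(B,L,\lambda)$, of the sets

$$\{y:\ \exists x\ \text{ with }(x,y)\in\Omega,\ (x,z_\lambda(x,y))\in\Gamma,\ z_\lambda(x,y)\in T\}.\tag{10}$$

By H2 and the inverse function theorem, $\Omega$ is covered by countably many open sets on each of which the map $(x,y)\mapsto(x,z_\lambda(x,y),y')$ has a Lipschitz inverse. Here $y'$ consists of $q-p$ suitably chosen coordinates of $y$. For the pairs $(x,y)$ of such an open set that occur in (10), $x$ is a Lipschitz function of $z=z_\lambda(x,y)$. Hence $y$ is a Lipschitz function of $(z,y')$, which ranges over a subset of the negligible set $T\times\mathbb R^{q-p}$. It follows that $Z_2$ is negligible.

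From now on, $\tilde y\notin Z_1\cup Z_2$. We write $\Delta(e)=f(\hat x+e,\tilde y)-f(\hat x,\tilde y)$.

*Step 3: (i) implies quadratic growth on $\mathcal K_L$.* Choose $B\times\overline N\subset\Omega$ such that $\tilde y\in N$, the point $\hat x$ is interior to $B$, and $\hat x$ minimizes $f(\cdot,\tilde y)$ over $B\cap\mathcal K_L$. Then $f(\hat x,\cdot)\ge\mu_{B,L}$, with equality at $\tilde y$. Hence $\nabla\mu_{B,L}(\tilde y)=\nabla_2\psi(\hat x,\tilde y)$.

For $x\in B\cap\mathcal K_L$ we have $f(x,\tilde y+v)\ge\mu_{B,L}(\tilde y+v)$. Expanding both sides in $v$, we find $M_1>0$ such that, for all such $x$ and all $v$ in a fixed neighborhood of $0$,

$$\Delta(x-\hat x)\ge\langle d(x),v\rangle-M_1\|v\|^2,\qquad d(x):=\nabla_2\psi(\hat x,\tilde y)-\nabla_2\psi(x,\tilde y).$$

For $x$ near $\hat x$ we may take $v=d(x)/(2M_1)$, which gives $\Delta(x-\hat x)\ge\|d(x)\|^2/(4M_1)$. By H2, the differential of $d$ at $\hat x$ is injective. So there is $c>0$ such that

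$$\Delta(e)\ge c\|e\|^2\quad\text{for all small }e\text{ with }\hat x+e\in\mathcal K_L.\tag{11}$$

*Step 4: (i) implies (iii).* Let $H=D_1^2\psi(\hat x,\tilde y)$. Fix an integer $\lambda\ge\|H\|+2M+c+1$, and put

$$z=z_\lambda(\hat x,\tilde y),\qquad\Delta_\lambda(e)=\Phi_\lambda(\hat x+e)-\Phi_\lambda(\hat x)-\langle z,e\rangle.$$

Taylor's formula for $\psi(\cdot,\tilde y)$ gives

$$\Delta(e)=\Delta_\lambda(e)-\tfrac12\langle(\lambda I-H)e,e\rangle+\varrho(e),\qquad\varrho(e)=o(\|e\|^2).\tag{12}$$

Choose a ball $B$ with $\hat x$ in its interior. Take it so small that, for $\hat x+e\in B$, the inequality in (i) and the statement (11) apply and $|\varrho(e)|\le\frac c2\|e\|^2$. The matrix $J=(\lambda+c)I-H$ is positive definite, and (12) yields

$$\Delta_\lambda(e)\ge\tfrac12\|e\|^2\ \text{ if }\hat x+e\in B,\qquad\Delta_\lambda(e)\ge\tfrac12\langle Je,e\rangle\ \text{ if }\hat x+e\in B\cap\mathcal K_L.$$

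The first inequality shows that $(\hat x,z)\in\Gamma$ and that $\Psi_L(z)=\Psi_\emptyset(z)=\langle z,\hat x\rangle-\Phi_\lambda(\hat x)$. Since $\tilde y\notin Z_2$, we have $z\notin T$, so (8) and (9) hold.

The second inequality gives, for every $v$,

$$\Psi_L(z+v)-\Psi_L(z)-\langle v,\hat x\rangle=\max_{\hat x+e\in B\cap\mathcal K_L}\big(\langle v,e\rangle-\Delta_\lambda(e)\big)\le\tfrac12\langle J^{-1}v,v\rangle.$$

By (8), it follows that

$$\max_{\hat x+e\in B}\big(\langle v,e\rangle-\Delta_\lambda(e)\big)\le\tfrac12\langle J^{-1}v,v\rangle+o(\|v\|^2).$$

Taking $v=Je$, we obtain $\Delta_\lambda(e)\ge\frac12\langle Je,e\rangle-o(\|e\|^2)$, now without the restriction to $\mathcal K_L$. By (12),

$$\Delta(e)\ge\tfrac c4\|e\|^2\quad\text{for all small }e.\tag{13}$$

On the other hand, (9) reads $\Delta_\lambda(e)\ge\kappa_0h_L(\hat x+e)$. By (12), there is $M_2$ such that

$$\Delta(e)\ge\kappa_0h_L(\hat x+e)-M_2\|e\|^2\quad\text{for all small }e.\tag{14}$$

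A convex combination of (13) and (14), with a small positive weight on (14), gives (3).

*Step 5: (iii) implies (iv).* Choose $B\times\overline N\subset\Omega$ with $\tilde y\in N$ and $\hat x$ interior to $B$. Take $B$ so small that (3) holds on $B$ and $\ell(x)\subset L$ for all $x\in B$. For $y\in N$, let $\mathcal X(y)$ minimize $f(\cdot,y)$ over $B$, and choose it in $\mathcal K_L$ whenever this is possible.

Write $x=\mathcal X(y)$, and let $M_3$ bound $\|D_{12}\psi\|$ on $B\times\overline N$. Then

$$\kappa\|x-\hat x\|^2\le[f(x,\tilde y)-f(\hat x,\tilde y)]-[f(x,y)-f(\hat x,y)]\le M_3\|x-\hat x\|\,\|y-\tilde y\|.$$

Thus $\|\mathcal X(y)-\hat x\|\le M_3\|y-\tilde y\|/\kappa$. For $y$ near $\tilde y$, the point $\mathcal X(y)$ is interior to $B$, so it is a local minimizer. Moreover, $\ell(\mathcal X(y))=L$ holds exactly when $\mu_{B,L}(y)=\mu_{B,\emptyset}(y)$. The set of these $y$ contains $\tilde y$, and it has density one there because $\tilde y\notin Z_1$. Shrinking $N$ gives (iv).

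*Step 6: the regular case.* Let $f$ be regular along $U$. By (3) and item 1 of Definition 3, $f(\cdot,\tilde y)$ is sharp at $\hat x$ along $U$. Hence (4) holds. For $y$ near $\tilde y$, the point $\pi(\mathcal X(y))$ belongs to $B$. Since $\mathcal X(y)$ minimizes $f(\cdot,y)$ over $B$, (4) forces $\mathcal X(y)=\pi(\mathcal X(y))\in\mathcal K_L$. $\square$

**Proof of Proposition 1.** Let $u\in U\cap S$. By sharpness and item 2 of Definition 3, the difference quotient in that item exceeds some $\kappa_u>0$ near $(\hat x,\tilde y,u,0)$. Since $U\cap S$ is compact, there is $\kappa>0$ such that

$$f(x'+tu',y)\ge f(x',y)+\kappa t$$

for all $u'\in U\cap S$, all small $t\ge0$, and all $(x',y)$ near $(\hat x,\tilde y)$ with $x'\in\mathcal K_L$. Taking $x'=\pi(x)$ and $tu'=x-\pi(x)$ gives (4).

Now let $x$ be a local minimizer of $f|_{\mathcal K_L}(\cdot,y)$. If $x''$ is near $x$, then $\pi(x'')$ is near $\pi(x)=x$, and so

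$$f(x'',y)\ge f(\pi(x''),y)\ge f(x,y).$$

If $x$ is a strict minimizer of the restriction and $x''\ne x$, then either $x''\neq\pi(x'')$ or $\pi(x'')\ne x$. One of the two inequalities is then strict. $\square$

**Proof of Corollary 1.** Regard $(A,y)$ as the datum, and let $\Omega$ be the open set where $b:=Ax-y\ne0$. We have $\nabla_1\psi=A^Tb$. For $v\in\mathbb R^p$, put $A'=bv^T/\|b\|^2$. Moving the datum in the direction $(A',A'x)$ leaves $b$ unchanged and changes $\nabla_1\psi$ at the rate $A'^Tb=v$. Hence H2 holds on $\Omega$, and Theorem 1 applies. $\square$

**Proof of Proposition 2.** We shift the noise so as to preserve a given minimizer. This idea comes from the analysis of objective perturbation in [4] and, for discrete problems, in [17].

By H4, the convex function

$$\Psi(z)=\max_x\big(\langle z,x\rangle-\tfrac12\|Ax\|^2-\Phi(x)\big)$$

is finite and the maximum is attained. The minimizers of $f(\cdot,y)$ belong to $\partial\Psi(A^Ty)$. Since $A^Ty$ has a density, the minimizer is almost surely unique and equal to $\nabla\Psi(A^Ty)$. The function $\omega$ is Lipschitz on $\operatorname{dom}\Phi$, so the same holds for $\Phi+t\omega$, for every real $t$.

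Suppose first that $\operatorname{dom}\Phi=\{x_1,\dots,x_n\}$. Pick $\zeta_i\in\partial\omega(x_i)\cap C$ and put $b_i=(A^\dagger)^T\zeta_i$, so that $A^Tb_i=\zeta_i$. Let $V_i(t)$ be the set of data for which $x_i$ is the only minimizer of $f(\cdot,y)+t\omega$. Up to a term independent of $x$,

$$f(x,y+tb_i)+t\omega(x)=f(x,y)+t\big(\omega(x)-\langle\zeta_i,x\rangle\big),$$

and $x_i$ minimizes the last bracket. Therefore $V_i(0)+tb_i\subset V_i(t)$ for $t\ge0$. In particular, for fixed $t$, the sets $V_i(0)+tb_i$ are pairwise disjoint.

Let $\rho$ be the density of $y$. Then

$$
\begin{aligned}
\mathbb P(\hat x_\Phi\in E)-\mathbb P(\hat x_{\Phi+\omega}\in E)
&\le\sum_{x_i\in E}\int_{V_i(0)}\big(\rho(y)-\rho(y+b_i)\big)\,dy\\
&=\int_0^1\sum_{x_i\in E}\int_{V_i(0)+tb_i}\langle\zeta_i,-A^\dagger\nabla\rho(y)\rangle\,dy\,dt\\
&\le\int_{\mathbb R^q}\max_{\zeta\in C}\langle\zeta,-A^\dagger\nabla\rho(y)\rangle\,dy=\frac{\mathrm w(C)}\sigma.
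\end{aligned}
$$

The last line uses disjointness, the fact that $0\in C$, and $-\nabla\rho(y)=\rho(y)(y-\bar y)/\sigma^2$. Replacing $E$ by its complement gives (6).

In general, choose points $x_i\in\operatorname{dom}\Phi$ such that the pairs $(x_i,\Phi(x_i))$ are dense in the graph of $\Phi$. Let $\Phi_n$ equal $\Phi$ on $\{x_1,\dots,x_n\}$ and $+\infty$ elsewhere. The corresponding functions $\Psi_n$ increase pointwise to $\Psi$. Hence $\nabla\Psi_n\to\nabla\Psi$ wherever all these gradients exist [19, Theorem 24.5], and $\hat x_{\Phi_n}\to\hat x_\Phi$ almost surely. Since $\omega$ is continuous, we also have $\hat x_{\Phi_n+\omega}\to\hat x_{\Phi+\omega}$ almost surely.

Let $\phi:\mathbb R^p\to[0,1]$ be continuous. The finite case, applied to the sets $\{\phi>t\}$ and integrated over $t\in[0,1]$, gives

$$|\mathbb E\,\phi(\hat x_{\Phi_n})-\mathbb E\,\phi(\hat x_{\Phi_n+\omega})|\le\mathrm w(C)/\sigma.$$

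This bound passes to the limit by dominated convergence. Regularity of finite Borel measures then gives (6). $\square$

**Proof of Theorem 2.** We compare $\Phi$ with a function whose sharpness has been reduced by $\varepsilon$. The argument is in the spirit of McMullen's use of inner parallel bodies [16], and (7) is a continuous relative of the gap estimates in [2].

Put $\Phi'=\Phi-\varepsilon h$. This function has the same domain as $\Phi$ and satisfies H4. Moreover, $\Phi'+\varepsilon\omega_1=\Phi+\varepsilon\omega_2$. Two applications of Proposition 2 give

$$\mathbb P\big(h(\hat x_\Phi)=0\big)-\mathbb P\big(h(\hat x_{\Phi'})=0\big)\le\frac\varepsilon\sigma\big(\mathrm w(C_1)+\mathrm w(C_2)\big).\tag{15}$$

Suppose that both minimizers are unique and that $h(\hat x_{\Phi'})=0$. Then

$$f(x,y)\ge f(\hat x_{\Phi'},y)+\varepsilon h(x)\quad\text{for all }x.$$

Since $h\ge0$, this implies $\hat x_\Phi=\hat x_{\Phi'}$ and $\kappa(y)\ge\varepsilon$. So, up to a null event, $\{h(\hat x_{\Phi'})=0\}$ is contained in $\{h(\hat x_\Phi)=0,\ \kappa(y)\ge\varepsilon\}$. The left side of (7) is therefore at most the left side of (15). $\square$

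The next three proofs use two elementary facts. First, every sequence of $\varepsilon$-discs has a subsequence that converges to an $\varepsilon$-disc. Second:

(∗) *If the maximum of finitely many convex functions is affine on a disc, then it coincides on that disc with one of them.*

Indeed, take a function that attains the maximum at the center. Its difference with the maximum is convex and nonpositive on the disc and vanishes at the center, so it vanishes on the disc.

**Proof of Lemma 1.** Suppose that the first alternative fails. By (∗), for every $a$ some cell contains an $\varepsilon$-disc. Fix $M>\#P\cdot R\cdot\operatorname{diam}P$ and consider the simplex

$$\Sigma=\Big\{a\in\mathbb R^P:\ a_x\ge0\text{ for all }x,\ \sum_{x\in P}a_x=M\Big\}.$$

Let $\Sigma_x$ be the set of $a\in\Sigma$ for which $W_x(a)$ contains an $\varepsilon$-disc. By compactness of the family of $\varepsilon$-discs, $\Sigma_x$ is closed.

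For every $a\in\Sigma$, some $x'\in P$ has $a_{x'}>R\operatorname{diam}P$. If $a_x=0$, then $\langle x',y\rangle+a_{x'}>\langle x,y\rangle$ on $Y$, so $W_x(a)$ is empty. Thus every $a\in\Sigma$ belongs to some $\Sigma_x$ with $a_x>0$. This is the hypothesis of the KKM lemma. A common point of the sets $\Sigma_x$ gives the second alternative. $\square$

**Proof of Lemma 2.** Suppose that the conclusion is false. Take finite nonempty sets $P_1\subset P_2\subset\dots\subset Q$ whose union is dense in $Q$. By Lemma 1, there are weights $a^n$ such that every cell $W_x(a^n)$, $x\in P_n$, contains an $\varepsilon$-disc. Put

$$F_n(x)=\max_{y\in Y}\big(\langle x,y\rangle-\Psi_{P_n,a^n}(y)\big),\qquad x\in\mathbb R^p.$$

These functions are convex and $R$-Lipschitz. For $x\in P_n$, the expression being maximized is at most $-a^n_x$, with equality on $W_x(a^n)$. Hence $W_x(a^n)\subset\partial F_n(x)$.

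Along a subsequence, $F_n-F_n(0)$ converges locally uniformly to a convex function $F:\mathbb R^p\to\mathbb R$. Let $x\in Q$. Choose $x_n\in P_n$ with $x_n\to x$, and $\varepsilon$-discs $D_n\subset\partial F_n(x_n)$. Along a further subsequence, $D_n$ converges to an $\varepsilon$-disc $D$. Passing to the limit in the subgradient inequality gives $D\subset\partial F(x)$.

Thus $\dim\partial F(x)\ge m$ for all $x\in Q$. By Zajíček's theorem, $Q$ is $m$-thin, a contradiction. $\square$

**Proof of Theorem 3.** (A) It suffices to treat one surface $\{v+\gamma(v):v\in U^\perp\}$. For $v\in U^\perp$ and $u\in U$, put $g(v+u)=u-\gamma(v)$, and identify $U$ with $\mathbb R^m$. The map $g$ is d.c. and its zero set is the surface. If $g(\hat x)=0$, then $g(\hat x+u)=u$ for all $u\in U$. Apply Theorem 1 with the single constraint $g=0$. For almost every $y$, inequality (3) shows that $f(\cdot,y)$ is sharp along $U$ at each local minimizer $\hat x$ on the surface with $(\hat x,y)\in\Omega$.

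(B) We use a category argument of the kind Klee introduced for convex bodies [12].

*Step 1: a subset that is nowhere thin.* The intersection $K_0$ of $\mathcal K$ with some closed ball is not $m$-thin. Remove from $K_0$ all open balls with rational center and radius whose intersection with $K_0$ is $m$-thin. The removed part is $m$-thin, so the remaining compact set $K$ is nonempty.

For $x\in K$ and $\eta>0$, the set $K\cap B(x,\eta)$ is not $m$-thin. Otherwise $K_0\cap B(x,\eta)$ would be $m$-thin, and $x$ would have been removed.

*Step 2: a convex function with slopes in $K$ and no flat disc.* Let $\mathcal U$ be the closure, for uniform convergence on $Y$, of the functions $\Psi_{P,a}$ with $P\subset K$. It is a complete metric space of continuous convex functions. Let $\mathcal U_\varepsilon$ consist of the members that are affine on no $\varepsilon$-disc. By compactness of the family of $\varepsilon$-discs, $\mathcal U_\varepsilon$ is open in $\mathcal U$.

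To see that it is dense, take $\Psi_{P,a}$ with $P\subset K$, and let $\eta>0$. For each $x\in P$, apply Lemma 2 to $K\cap B(x,\eta)$. This gives a function $\Psi^x$ that is affine on no $\varepsilon$-disc. Add a constant so that $\Psi^x(0)=a_x$. Since $\Psi^x-\langle x,\cdot\rangle$ is $\eta$-Lipschitz,

$$|\Psi^x(y)-\langle x,y\rangle-a_x|\le\eta R\quad\text{on }Y.$$

The function $\max_{x\in P}\Psi^x$ therefore lies within $\eta R$ of $\Psi_{P,a}$. It belongs to $\mathcal U$, and by (∗) it belongs to $\mathcal U_\varepsilon$.

By Baire's theorem, there is $\Psi\in\bigcap_{n\ge1}\mathcal U_{1/n}$. This function is affine on no $m$-dimensional disc in $Y$. In addition, for every $y\in Y$ there is $x_y\in K$ with

$$\Psi(y')\ge\Psi(y)+\langle x_y,y'-y\rangle\quad\text{for all }y'\in Y.\tag{16}$$

Indeed, (16) holds for each $\Psi_{P,a}$ with $P\subset K$, and it passes to uniform limits because $K$ is compact.

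*Step 3: the cost-function.* Put

$$F(x)=\max_{y\in Y}\big(\langle x,y\rangle-\Psi(y)\big).$$

This function is convex and $R$-Lipschitz, and $\partial F(x)$ is the set of maximizers [19, Theorem 23.5]. The function $\Psi$ is affine on that convex set, so

$$\dim\partial F(x)\le m-1\quad\text{for all }x\in\mathbb R^p.\tag{17}$$

Choose a $\mathcal C^\infty$ function $\chi\ge0$ that vanishes exactly on $K$ and equals $\|x\|^2$ for large $x$. Set $\Phi=F+\chi-\frac12\|\cdot\|^2$. Then $\Phi$ is bounded below, and

$$f(x,y)=F(x)-\langle x,y\rangle+\chi(x)+\tfrac12\|y\|^2.$$

Let $y\in Y$. We have $F(x)-\langle x,y\rangle\ge-\Psi(y)$ for all $x$, with equality at $x_y\in K$ by (16). Hence $x_y$ is a global minimizer of $f(\cdot,y)$, and every global minimizer satisfies $\chi=0$. All of them therefore lie in $K\subset\mathcal K$.

Finally, let $(x,y)$ be arbitrary and let $\dim U=m$. By (17), some $u\in U\cap S$ is orthogonal to all differences of elements of $\partial F(x)$. The directional derivatives of $F$ at $x$ in the directions $u$ and $-u$ are then opposite, so

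$$\delta_1f(x,y)(u)+\delta_1f(x,y)(-u)=0.$$

Thus $f(\cdot,y)$ is not sharp along $U$. If $m=1$, (17) says that the convex function $F$ is differentiable everywhere, so $F$ and $\Phi$ are $\mathcal C^1$. $\square$

*Example 3 (Detail).* Suppose that $\mathcal K$ is $1$-thin. D.c. curves are closed, so by Baire's theorem an open arc of $\mathcal K$ lies in one of them. In rotated coordinates, this arc is the graph of a d.c. function $\gamma$ over an interval. The new abscissa is a continuous injective function of $x_1$, hence monotone.

The arc is $\mathcal C^1$ and $\gamma$ is locally Lipschitz, so $\gamma$ is $\mathcal C^1$ there. Its derivative is a difference of two monotone functions. The angle of the tangent therefore has locally bounded variation along the arc. Up to a constant, this angle is $\arctan\tau(x_1)$. Hence $\tau$ has bounded variation on some interval, and so it is differentiable at some point, a contradiction.
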